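# A Counting Proof of Posterior Consistency for Bernstein-Gaussian Copula Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burda and Prokhorov (2013) state that the Bernstein-Gaussian posterior is Hellinger consistent at any density in the Kullback-Leibler support of the prior, provided that the number of Bernstein terms exceeds some $o(n)$ sequence with exponentially small prior probability. We give a self-contained proof by counting the frequency patterns of the latent labels. It uses no tests, martingales or entropy bounds for classes of mixtures. For fixed marginals, the case covered by the original entropy bound, the count is one binomial coefficient. The method also covers Dirichlet process marginals with a normal-inverse gamma base measure and any prior on the concentration parameter. In addition, we give a short proof of their Kullback-Leibler support theorem for a kernel continuous in its parameters and a true density of mixture form, under support and integrability conditions. Continuity and mixture form are missing from the original statement, and neither can be dropped.

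*JEL:* C11, C14
*Keywords:* Bernstein copula; posterior consistency; method of types

## 1. Consistency of Bayesian Copula Kernel Mixtures

A copula kernel allows a multivariate mixture to be assembled from univariate pieces and a separate model of dependence. Burda and Prokhorov (2013), henceforth BP, use Gaussian pieces and a random Bernstein polynomial for the dependence. A prior that charges every Kullback-Leibler (K-L) neighborhood of the truth yields a weakly consistent posterior (Schwartz, 1965), but Hellinger consistency may still fail (Barron, Schervish, and Wasserman, 1999). BP's main result, their Theorem 3, rules out this failure under a tail condition on the Bernstein order.

BP's proof imports two substantial results. One is a consistency theorem with a bracketing entropy integral, which rests on the likelihood ratio inequality of Wong and Shen (1995). The other is the bracketing bound for a simplex of Genovese and Wasserman (2000). That bound controls only the Bernstein weights. If the Gaussian locations also vary over the real line, the bracketing numbers at small radii are infinite, since distant translates are nearly mutually singular. The printed argument therefore does not reach random marginals.

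In this paper, we prove the theorem, random marginals included, from one observation. Under any i.i.d. law, all rearrangements of a sequence are equally likely, so each has probability at most the reciprocal of their number. Applied to the latent labels of a mixture, this removes the unknown weights from the likelihood. It remains to count the *types* of the labels, that is, their vectors of frequencies. For fixed marginals the entire proof is Lemma 2 and display (4.3). Two elementary lemmas extend it to the full prior, and the convergence obtained is almost sure.

We also revisit BP's Theorems 1 and 2 on the K-L property. These are false as printed. We prove a corrected version that assumes continuity of the kernel in its parameters and a mixture representation of the truth, both of which BP's proof uses. For a continuous hyperparameter we also require integrability to hold locally uniformly. All our references to BP concern the working paper of January 2013.

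In related work, Petrone and Wasserman (2002) established consistency for univariate Bernstein priors. The shortest earlier route we know to the case of fixed marginals is that of Walker (2004, Theorem 4 and Section 6.3). It covers each simplex by Hellinger balls, bounds the integrated likelihood on each ball through successive predictive densities, and sums square roots of prior masses. Our proof of that case needs none of these steps. Lijoi, Prünster, and Walker (2005) applied square-root summability to Gaussian location mixtures. Canale and De Blasi (2017) combined it with a stick-breaking sieve for Dirichlet location-scale mixtures. We borrow square-root summability for the law of a single atom, and need no condition on the stick-breaking weights.

Several other ingredients are known. Lemma 2 is a variant of the square-root likelihood argument of Walker and Hjort (2001), with an exponentially small remainder as in Barron (1988). Bariletto and Walker (2026, Theorem 5) give a closely related criterion based on the maximal likelihood ratio over a sieve, and apply it to univariate Gaussian mixtures with a common scale. Dominating all likelihoods by one function and counting types are standard in universal coding (Shtarkov, 1987; Csiszár, 1998); Grünwald and Mehta (2017) use such dominating functions in risk bounds. The kernel envelopes in Lemma 5 are upper brackets in the sense of Barron, Schervish, and Wasserman (1999). The link between Bernstein copulas and order statistics appears in Baker (2008). Our contribution is to combine these ideas through the latent labels, which the occupancy count in Section 4.3 makes possible.

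Section 2 describes the model, and Section 3 treats the K-L property. Section 4 proves the main theorem and is independent of Section 3. Section 5 concludes, and the Technical Appendix contains two counterexamples.

## 2. The Factorized Mixture Model

### 2.1. Setup

The observations $X_1,X_2,\ldots$ are i.i.d. with Lebesgue density $f_0$ on $\mathcal X\subset\mathbb R^d$, and $\Pi^*$ is a prior on densities. Write

$$f^{(n)}(x_1,\ldots,x_n)=\prod_{t=1}^n f(x_t),\qquad \mathcal K(f_0;f)=\int f_0\log\frac{f_0}{f},\qquad d_H^2(f_0,f)=\int\big(\sqrt{f_0}-\sqrt f\big)^2 .$$

The K-L property, written $f_0\in KL(\Pi^*)$, means that $\Pi^*\{f:\mathcal K(f_0;f)<\varepsilon\}>0$ for all $\varepsilon>0$. We use $y_+=\max(y,0)$ and $\log^+y=(\log y)_+$.

### 2.2. Copula Kernel

BP consider mixtures

$$f_{P,\phi}(x)=\int K(x;\theta,\phi)\,dP(\theta).\tag{2.1}$$

Here $P\sim\Pi$ is a probability measure on $\Theta$, and $\phi\sim\mu$ is an independent hyperparameter in $\Phi$. The kernel is a jointly measurable density of the form $K=K_cK_m$. The factor $K_m$ is a product of univariate kernels, and $K_c$ is a copula density evaluated at their distribution functions.

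### 2.3. The Bernstein-Gaussian Prior

For $\theta=(\nu,\sigma)$, let $\xi_\theta$ and $\Xi_\theta$ be the $N(\nu,\sigma^2)$ density and distribution function. With $\beta$ denoting the beta density, put

$$g_{j,k}(x;\theta)=\beta\big(\Xi_\theta(x);\,j,\,k-j+1\big)\,\xi_\theta(x),\qquad 1\le j\le k .$$

This is the density of the $j$th smallest of $k$ independent draws from $\xi_\theta$. The Bernstein-Gaussian mixture, given by BP's equations (2.4) and (2.6)–(2.8), is

$$f(x)=\sum_{\mathbf j}w_{\mathbf j}\int\prod_{s=1}^d g_{j_s,k_s}(x_s;\theta_s)\,dP_m(\theta_1,\ldots,\theta_d).\tag{2.2}$$

The index $\mathbf j$ ranges over $\prod_s\{1,\ldots,k_s\}$, which has $|\mathbf k|=k_1\cdots k_d$ elements, and $w$ is a probability vector.

We allow any prior on $(\mathbf k,w,P_m)$ that satisfies the following conditions.

**M1.** $P_m=P_1\times\cdots\times P_d$ with $P_s=\sum_h v_{sh}\delta_{\vartheta_{sh}}$. For each $s$, given $\mathbf k$ and the weights $(v_{sh})_h$, the atoms $\vartheta_{s1},\vartheta_{s2},\ldots$ are i.i.d. from a fixed law $G_s$. Alternatively, $P_m$ is a single measure of this kind with atom law $G_1\times\cdots\times G_d$.

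**M2.** With $Q_{ab}=\{\theta:\ a\le\nu<a+1,\ b\le\log\sigma<b+1\}$, each $G=G_s$ satisfies
$$\sum_{a,b\in\mathbb Z}(1+e^{-b})\sqrt{G(Q_{ab})}<\infty .$$

BP's prior satisfies both. By Sethuraman (1994), a Dirichlet process has i.i.d. atoms from its base measure, independent of weights whose law depends only on the concentration parameter. Thus M1 holds for any prior on that parameter. Taking $v_{s1}=1$ gives the density with one Gaussian parameter per coordinate displayed in BP's Section 4.2.

Under BP's base measure, $\nu$ is normal and $\sigma^2$ is independently inverse gamma. Then $\lambda=\log\sigma$ has density proportional to $\exp(-2\gamma_1\lambda-\gamma_2e^{-2\lambda})$, with $\gamma_1,\gamma_2>0$. So $G(Q_{ab})$ is a product of two factors. The first has Gaussian decay in $a$. The second decays exponentially as $b\to\infty$ and doubly exponentially as $b\to-\infty$. Hence M2 holds for all values of the hyperparameters.

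## 3. Weak Consistency

This section concerns the general mixture (2.1), with $\Pi^*$ induced by $\Pi\times\mu$. Assume the following conditions.

**W1.** $\Theta$ and $\Phi$ are Polish spaces, and $K(x;\theta,\phi)$ is continuous in $(\theta,\phi)$ for each $x$.

**W2.** $f_0=f_{P_0,\phi_0}$, where $P_0$ charges every nonempty open set, $P_0$ is in the weak support of $\Pi$, and $\phi_0$ is in the support of $\mu$.

**W3.** There is a neighborhood $V$ of $\phi_0$ such that, for every $\theta$,
$$\int f_0\,\sup_{\phi\in V}\log^+\frac{f_0}{K(\cdot\,;\theta,\phi)}<\infty .$$

BP use the mixture representation in their equation (3.6). They need continuity in $\theta$ to invoke condition A9 of Wu and Ghosal (2008). The Technical Appendix recalls their conditions B1–B6 and shows that neither assumption can be omitted.

The support requirements on $P_0$ follow from B2 and B6. If the hyperparameter is absent, as in BP's Theorem 1, or discrete, as the Bernstein order is, we may take $V=\{\phi_0\}$. Then W3 follows from B1 and B4. For a continuous hyperparameter, W3 adds local uniformity in $\phi$.

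**Theorem 1.** *Under W1–W3, $f_0\in KL(\Pi^*)$.*

**Proof of Theorem 1:**

Fix $\varepsilon>0$, and for $M=1,2,\ldots$ let

$$E_M=\Big\{\theta:\ \int f_0\log^+\frac{f_0}{M K(\cdot\,;\theta,\phi)}\le\varepsilon\ \text{ for all }\phi\in V\Big\}.$$

These sets are closed by W1 and Fatou's lemma. They cover $\Theta$ by W3 and dominated convergence. By Baire's theorem, some $E_M$ contains a nonempty open set $U$. Put $a=P_0(U)/2>0$.

The conditions $P(U)>a$ and $\phi\in V$ define a neighborhood of $(P_0,\phi_0)$. On it, $f_{P,\phi}\ge a\int K(\cdot\,;\theta,\phi)\,dP(\theta\mid U)$. Since $y\mapsto\log^+(1/y)$ is convex and nonincreasing, Jensen's inequality gives $\int f_0\log^+\{af_0/(Mf_{P,\phi})\}\le\varepsilon$. Therefore

$$\mathcal K(f_0;f_{P,\phi})\le\varepsilon+\int f_0\log\min\Big\{\frac{f_0}{f_{P,\phi}},\frac Ma\Big\}.\tag{3.1}$$

Along any sequence $(P,\phi)\to(P_0,\phi_0)$, the portmanteau theorem applied to $P\times\delta_\phi$ gives $\liminf f_{P,\phi}(x)\ge f_0(x)$. The logarithm in (3.1) is bounded above, so by Fatou's lemma the integral has upper limit at most zero. Thus $\mathcal K(f_0;f_{P,\phi})<2\varepsilon$ on a neighborhood of $(P_0,\phi_0)$. That neighborhood has positive prior probability by W2. $\square$

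## 4. Strong Consistency

### 4.1. General conditions for strong consistency

We use two conditions.

**C1.** $f_0\in KL(\Pi^*)$.

**C2.** For each $\delta>0$ there are $c>0$ and measurable functions $q_n\ge0$ on $\mathcal X^n$ such that, for all large $n$,
$$\int q_n\le e^{\delta n},\qquad \iint\big(f^{(n)}-q_n\big)_+\,dx\,d\Pi^*(f)\le e^{-cn}.$$

Condition C1 is the same as BP's. Condition C2 replaces their sieve and entropy conditions. It asks for one function of moderate mass that nearly dominates the likelihoods.

**Lemma 2.** *Under C1 and C2, for every $\varepsilon>0$,*
$$\Pi^*\big(d_H(f_0,f)\ge\varepsilon\mid X_1,\ldots,X_n\big)\to0\quad\text{almost surely.}\tag{4.1}$$

**Proof of Lemma 2:**

Let $A=\{f:d_H(f_0,f)\ge\varepsilon\}$, and let $R_n=f^{(n)}/f_0^{(n)}$, evaluated at the data. The posterior probability of $A$ is $\int_AR_n\,d\Pi^*/\int R_n\,d\Pi^*$. Take $\delta=\varepsilon^2/2$ in C2. The inequality $y\le\sqrt{yq}+(y-q)_+$ gives

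$$\int_AR_n\,d\Pi^*\le\bigg[\frac{q_n}{f_0^{(n)}}\bigg]^{1/2}\bigg[\int_A\sqrt{R_n}\,d\Pi^*\bigg]+\bigg[\int\frac{(f^{(n)}-q_n)_+}{f_0^{(n)}}\,d\Pi^*\bigg].$$

The three bracketed variables have expectations at most $e^{\delta n}$, $e^{-\delta n}$ and $e^{-cn}$. The second bound holds because $\int\sqrt{ff_0}\le1-\delta$ on $A$. By Markov's inequality and the Borel-Cantelli lemma, almost surely each variable is eventually at most $n^2$ times its bound. The numerator is then at most $n^3e^{-\delta n/2}+n^2e^{-cn}$.

For the denominator we use Schwartz's argument. Let $\eta>0$ and $B=\{f:\mathcal K(f_0;f)<\eta\}$. By Jensen's inequality,

$$\log\int R_n\,d\Pi^*\ge\log\Pi^*(B)-\sum_{t=1}^n\int\log\frac{f_0(X_t)}{f(X_t)}\,d\Pi^*(f\mid B).$$

The summands are i.i.d. with mean at most $\eta$, and are integrable because $\int f_0\log^+(f/f_0)\le1$. By the strong law, the denominator eventually exceeds $e^{-2\eta n}$, almost surely. Choose $2\eta<\min(\delta/2,c)$. $\square$

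### 4.2. Hellinger consistency of the Bernstein-Gaussian posterior

The following is BP's Theorem 3, with almost sure convergence in place of convergence in probability. BP write the tail in the hypothesis as $\sum_{k'\ge K'_n}\pi(k')$, which their proof identifies with the prior probability of large orders.

**Theorem 3.** *Let the prior on (2.2) satisfy M1 and M2, as BP's prior does. Suppose that there are positive integers $\kappa_n=o(n)$ and constants $c_1,c_2>0$ such that*
$$\Pi^*(|\mathbf k|\ge\kappa_n)\le c_1e^{-c_2n}.$$
*Then (4.1) holds for every $f_0\in KL(\Pi^*)$ and every $\varepsilon>0$.*

Only C2 has to be checked. The *type* of a sequence $I=(i_1,\ldots,i_n)$ in a countable alphabet records how often each letter occurs. Let $N(I)$ be the number of sequences with the same type as $I$. These are equally likely under i.i.d. sampling, so every probability vector $p$ satisfies

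$$\prod_{t=1}^n p_{i_t}\le\frac1{N(I)}.\tag{4.2}$$

The right side sums to one over the sequences of each type.

**Fixed marginals.** If $P_m$ is nonrandom, this already finishes the proof. Given $\mathbf k$, we have $f=\sum_{\mathbf j}w_{\mathbf j}h_{\mathbf j}$ with fixed densities $h_{\mathbf j}$. Expanding the product and applying (4.2),

$$f^{(n)}\le q_{n,\mathbf k}:=\sum_{J=(\mathbf j_1,\ldots,\mathbf j_n)}\frac{\prod_th_{\mathbf j_t}(x_t)}{N(J)},\qquad\int q_{n,\mathbf k}=\#\{\text{types}\}=\binom{n+|\mathbf k|-1}{n}.\tag{4.3}$$

The sum $q_n=\sum_{|\mathbf k|<\kappa_n}q_{n,\mathbf k}$ has integral at most $\kappa_n^d\binom{n+\kappa_n}{n}=e^{o(n)}$. It dominates $f^{(n)}$ outside an event of prior probability at most $c_1e^{-c_2n}$, so C2 holds.

### 4.3. Random marginals

When $P_m$ is random, each observation receives further labels, namely the grid cells containing its Gaussian parameters. There are infinitely many cells, but the next lemma shows that few types matter.

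**Lemma 4.** *Let $\delta>0$, and let $I$ be a random sequence of length $n$ in a countable alphabet. Suppose that numbers $a_i\ge0$ satisfy $\sum_ia_i\le\delta^2n$ and*
$$\Pr(\text{every letter of }S\text{ occurs in }I)\le\prod_{i\in S}a_i^2$$
*for all finite sets $S$. Then some set of at most $e^{6\delta n}$ types contains the type of $I$ with probability at least $1-e^{-\delta n}$.*

**Proof of Lemma 4:**

Let $\pi(\tau)$ be the probability of the type $\tau=(\tau_i)$. Since $\sum_i\tau_i=n$,

$$\sum_\tau\sqrt{\pi(\tau)}\le e^{\delta n}\sum_\tau\prod_{i:\tau_i>0}a_ie^{-\delta\tau_i}\le e^{\delta n}\prod_i\Big(1+\frac{a_i}{e^\delta-1}\Big)\le e^{2\delta n}.$$

Keep the types with $\pi(\tau)\ge e^{-6\delta n}$. There are at most $e^{6\delta n}$ of them, and the others have total probability at most $e^{-3\delta n}e^{2\delta n}$. $\square$

The grid is chosen as follows. Because $g_{j,k}$ comes from a Gaussian sample of size $k$, a mesh of order $k^{-1/2}$ suffices.

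**Lemma 5.** *Let $G$ satisfy M2 and let $\delta>0$. There is a constant $M$ such that, for every $k$, the space of $\theta=(\nu,\sigma)$ has a countable partition into cells $C$ with*
$$\sum_C\sqrt{G(C)}\le M\sqrt k,\qquad\int\sup_{\theta\in C}g_{j,k}(x;\theta)\,dx\le e^\delta\quad\text{for all }C\text{ and }j\le k.$$

**Proof of Lemma 5:**

Choose $L\ge8$ with $4^{8/L}\le e^\delta$. In the coordinates $(\nu,\log\sigma)$, cut $Q_{ab}$ into $m_b^2$ equal squares, where $m_b=\lceil L\sqrt k\,(1+e^{-b})\rceil$. The Cauchy-Schwarz inequality gives $\sum_C\sqrt{G(C)}\le\sum_{a,b}m_b\sqrt{G(Q_{ab})}$, so the first bound follows from M2.

For the second bound, write the density of the order statistic as

$$g_{j,k}(y_1;\theta)=k\int\mathbf 1\{y_1\text{ has rank }j\text{ among }y_1,\ldots,y_k\}\prod_{l=1}^k\xi_\theta(y_l)\,dy_2\cdots dy_k .$$

Move the supremum inside and integrate over $y_1$. By symmetry in the $y_l$, it suffices to show that $\int_{\mathbb R^k}\sup_{\theta\in C}\prod_l\xi_\theta(y_l)\,dy\le e^\delta$.

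Let $\theta_0=(\nu_0,\sigma_0)$ be the lower left corner of $C$. For $\theta\in C$, put $r=\sigma_0/\sigma$ and $u=(\nu-\nu_0)/\sigma$. By the choice of $m_b$, both $ru$ and $(1-r^2)/2$ lie in $[0,1/(L\sqrt k)]$. Set

$$z_l=\frac{y_l-\nu_0}{\sigma_0},\qquad Y=\frac1{\sqrt k}\sum_lz_l,\qquad Z=\frac1{\sqrt k}\sum_l(z_l^2-1).$$

Since $\log r\le(r^2-1)/2$,

$$\log\prod_l\frac{\xi_\theta(y_l)}{\xi_{\theta_0}(y_l)}=k\log r+\frac{1-r^2}2\sum_lz_l^2+ru\sum_lz_l-\frac{ku^2}2\le\frac{Y_++Z_+}L .$$

Under $\theta_0$ the $z_l$ are independent standard normal variables. For $0\le t\le1/4$ we have $Ee^{t(z_l^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Hence

$$Ee^{(Y_++Z_+)/8}\le1+Ee^{Y/4}+Ee^{Z/4}\le1+e^{1/32}+e^{1/8}<4 .$$

By Jensen's inequality, the required integral is at most $Ee^{(Y_++Z_+)/L}\le4^{8/L}\le e^\delta$. $\square$

**Proof of Theorem 3:**

Suppose first that $P_m=P_1\times\cdots\times P_d$. Fix $\delta>0$ and condition on an order $\mathbf k$ with $|\mathbf k|<\kappa_n$. In coordinate $s$, use the partition of Lemma 5 for $G_s$ and $k_s$.

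Draw $(w,P_m)$ from the prior given $\mathbf k$. A sample from $f$ is generated by drawing, independently for $t=1,\ldots,n$, a label $\mathbf j_t\sim w$, parameters $\theta_{st}\sim P_s$, and then coordinates $x_{st}\sim g_{j_{st},k_s}(\cdot\,;\theta_{st})$. Let $C_{st}$ be the cell containing $\theta_{st}$. The *labeling* consists of the $d+1$ sequences

$$I_0=(\mathbf j_t)_{t\le n},\qquad I_s=(C_{st})_{t\le n},\quad s=1,\ldots,d.$$

Given $(w,P_m)$, these sequences are independent and each is i.i.d.

We apply Lemma 4 to each sequence, with $(w,P_m)$ integrated out. For $I_0$ take $a_{\mathbf j}=1$, so that $\sum_{\mathbf j} a_{\mathbf j}<\kappa_n$. For $I_s$, the sample selects at most $n$ distinct atom indices. By M1, given those indices, the selected atoms are i.i.d. from $G_s$. If all cells of a set $S$ occur, each contains a different selected atom, so a union bound gives

$$\Pr(\text{every cell of }S\text{ occurs in }I_s\mid\mathbf k)\le\prod_{C\in S}nG_s(C).$$

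We may therefore take $a_C=\sqrt{nG_s(C)}$. By Lemma 5, $\sum_Ca_C\le M\sqrt{n\kappa_n}=o(n)$. Thus Lemma 4 applies to all $d+1$ sequences once $n$ exceeds a threshold that does not depend on $\mathbf k$. Call a labeling *regular* if each of its sequences has one of the types that the lemma retains.

Now expand $f^{(n)}$ as a sum over labelings. Each term is the probability of the labeling given $(w,P_m)$, times the conditional density of the sample. By (4.2), the regular terms sum to at most

$$q_{n,\mathbf k}:=\sum_{\text{regular labelings}}\ \prod_{s=0}^d\frac1{N(I_s)}\ \prod_{s=1}^d\prod_{t=1}^n\sup_{\theta\in C_{st}}g_{j_{st},k_s}(x_{st};\theta).$$

This function does not depend on $(w,P_m)$. By Lemmas 4 and 5, its integral is at most $e^{6(d+1)\delta n}e^{d\delta n}$. The remaining terms integrate to the probability of an irregular labeling, whose prior mean given $\mathbf k$ is at most $(d+1)e^{-\delta n}$. With $q_n=\sum_{|\mathbf k|<\kappa_n}q_{n,\mathbf k}$, we obtain

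$$\int q_n\le\kappa_n^d\,e^{(7d+6)\delta n},\qquad\iint\big(f^{(n)}-q_n\big)_+\,dx\,d\Pi^*\le(d+1)e^{-\delta n}+c_1e^{-c_2n}.$$

Since $\delta$ is arbitrary, C2 holds, and Lemma 2 gives the conclusion.

Under the alternative in M1, replace $I_1,\ldots,I_d$ by the single sequence of product cells $C_{1t}\times\cdots\times C_{dt}$. For $G=G_1\times\cdots\times G_d$, Lemma 5 gives $\sum_C\sqrt{G(C)}=O(\sqrt{|\mathbf k|})$ over these cells. So again $\sum_Ca_C=o(n)$, and the argument applies with two sequences in place of $d+1$. $\square$

BP's Corollary 4 follows by a union bound, with $\kappa_n=\prod_sk_{sn}$.

**Corollary 6.** *Assume M1, M2 and C1. Suppose that for each $s$ there are positive integers $k_{sn}=o(n^{1/d})$ with $\Pi^*(k_s\ge k_{sn})\le c_1e^{-c_2n}$, where $c_1,c_2>0$. Then (4.1) holds.*

## 5. Conclusions

Under the K-L property and BP's tail condition on the order, Hellinger consistency of the Bernstein-Gaussian posterior follows from counting types of latent labels. Inequality (4.2) eliminates the Bernstein weights and the marginal mixing weights alike, so their priors enter only through the K-L property. Of the Dirichlet process, the proof uses only that its atoms are i.i.d. and independent of its weights.

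## 6. Technical Appendix

We show that BP's Theorem 1 needs both the mixture representation and continuity in $\theta$. That theorem asserts $f_0\in KL(\Pi^*)$ under the following conditions, which we paraphrase.

- **B1.** $f_0$ is positive and bounded.
- **B2.** The mixing density $p$ is positive and bounded.
- **B3.** $K_m$ is continuous in $x$, bounded, and bounded away from zero.
- **B4.** $K_c$, $K_m$, $\log K$, $\log f_{P_\varepsilon}$ and $\inf_{\theta\in D}K$ are $f_0$-integrable. Here $P_\varepsilon$ is a truncation of the mixing law, and $D$ is a closed set containing its support.
- **B5.** $\int K(x;\theta)\,d\theta$ is a finite positive constant.
- **B6.** $\Pi$ has full weak support.

Take $\mathcal X=[0,1]^d$, $\Theta=[0,1]$, $p\equiv1$ and $K_c\equiv1$, and let $g(x)=\prod_s(\tfrac12+x_s)$. Let $\Pi$ be a Dirichlet process whose base measure is concentrated on the rationals in $[0,1]$ and charges each of them. The base measure has full support, so B6 holds.

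*A truth that is not a mixture.* Let $K_m\equiv1$ and $f_0=g$. Conditions B1–B5 hold and the kernel is continuous in $\theta$, but $f_P\equiv1$ for every $P$.

*A discontinuous kernel.* Let $f_0\equiv1$. Let $K_m(\cdot\,;\theta)=g$ for rational $\theta$, and $K_m(\cdot\,;\theta)\equiv1$ otherwise. Conditions B1–B5 hold and $f_0=\int K(\cdot\,;\theta)p(\theta)\,d\theta$, but $f_P=g$ almost surely.

In both cases $\Pi^*$ is a point mass at a density other than $f_0$, so the K-L property fails. Taking $\Phi$ to be a single point gives the same counterexamples to BP's Theorem 2. Their Theorem 3 is unaffected, since it assumes the K-L property.
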